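# Two-sided error bounds and data-driven tuning for low-rank and sparse regularized matrix regression

Claude

*Autonomous unpublished manuscript*

**MSC:** 62J07, 62H12, 90C25

**Keywords:** Low-rank and sparse decomposition; Matrix regression; Two-sided error bounds; Tuning parameter selection

**Abstract.** Qu, Xiu, Zhang and Fan bounded the error of a least squares estimator that penalizes a low-rank matrix, a sparse matrix and a sparse vector. We determine the size of this error at each true parameter. Assume a well-conditioned design and sub-Gaussian noise. For any tuning parameters, with high probability and up to an explicit noise term, the error lies between two constant multiples of one deterministic number: the length of the projection of the true parameter onto the dual ball of the penalty. No incoherence or spikiness condition is needed. The result extends to Gaussian designs with fewer observations than unknowns, provided the bound is a small multiple of the noise level. For well-conditioned designs and a known bound on the noise level, we also give a tuning rule that attains the best bound on a finite grid, up to a constant factor and a logarithmic term. For Gaussian noise of known variance, a second rule attains the smallest realized error on the grid, up to a factor arbitrarily close to one and a logarithmic term.

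## 1. Introduction

Covariates in imaging and signal processing are often matrices. Zhou and Li [2] treated such data by regression with a nuclear norm penalty. Qu, Xiu, Zhang and Fan [1] let the coefficient matrix be a sum $B^*=E^*+F^*$ of a matrix of rank $r$ and a matrix with $s_F$ nonzero entries, and included a coefficient vector $\gamma^*$ with $s_\gamma$ nonzero entries. Their estimator, called LSDMM, is recalled in (3.1). For $n$ observations, $B^*\in\mathbb R^{m\times q}$ and $\gamma^*\in\mathbb R^p$, their main statistical result [1, Theorem 4.4] states that, with high probability,

$$
\|\hat B-B^*\|_F^2+\|\hat\gamma-\gamma^*\|^2\lesssim \sqrt{\frac{(mq+p)\log n}{n}}+\lambda_1r\|E^*\|_2+\lambda_2s_F\|F^*\|_\infty+\lambda_3s_\gamma\|\gamma^*\|_\infty . \tag{1.1}
$$

Our tuning parameters $\lambda_j$ are those of [1] divided by $n$. The result assumes a well-conditioned design, sub-Gaussian noise and upper bounds on the $\lambda_j$. It imposes no condition separating $E^*$ from $F^*$.

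Faster rates are known under such conditions. Exact decomposition under incoherence goes back to [3,4] and was extended to compressive measurements in [5,6]. Chen et al. [7] obtained near-optimal bounds from noisy entries for incoherent, well-conditioned matrices with random outliers. Gu and Banerjee [8] assume that the error cones of the components are separated. Agarwal et al. [9] and Thompson [10] constrain the entries of the low-rank part, and their bounds contain a term that does not vanish with the noise. Without conditions of this kind, the standard explicit guarantee is the slow rate, which is proportional to the penalty at the true parameter; see, e.g., [11].

Two questions remain. The first is the actual size of the error. For a single $\ell_1$ or nuclear norm penalty, it is governed by the sum of squares of the truncated coefficients or singular values [11,12]. For a general convex penalty and Gaussian noise, the prediction error concentrates around an implicitly defined value [13,14]. Oymak and Hassibi [15] bound the denoising error by the distance from the noise to a subdifferential, and Bellec [16] gives lower bounds through the noise and the large signal bias. These quantities are usually evaluated by using decomposability. As Wright et al. [5] point out, that route does not appear to be available for the low-rank plus sparse penalty.

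The second question, left open in [1], is how to choose the tuning parameters. Selection by Stein's unbiased risk estimate applies to Lipschitz estimators, but its remainder can grow polynomially with the dimension [17]. The method of Baraud et al. [18] compares the estimators with a countable family of linear models. Both assume Gaussian noise.

The contributions of this paper are as follows.

1. Under the design and noise conditions of [1], and without its restriction on the tuning parameters, Theorem 4.1 bounds the error from above and below by the same deterministic quantity, up to an explicit noise term. Whenever this quantity dominates the noise term, no bound for LSDMM can be better by more than a constant factor. To our knowledge, no such result was known for this penalty.
2. Corollary 4.4 gives explicit rates that improve on the slow rate for arbitrary singular vectors. The dependence on $\|E^*\|_2$ drops from linear to the power $r/(r+1)$.
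3. Theorem 4.5 shows that a data-driven rule attains the best bound over a finite grid, given a bound on the noise level. For Gaussian noise of known variance, Theorem 4.6 compares a second rule with the smallest realized error. Both remainders are logarithmic in the grid size.
4. Theorem 4.8 extends the two-sided bound to Gaussian designs, allowing $n<mq+p$, when the bound is a small multiple of the noise level.

The main observation is that a short vector in the dual ball can nearly saturate only a few constraints. The face through that vector therefore contains a large symmetric set of small codimension. We show that the noise is close to this set by a Gaussian measure argument borrowed from discrepancy theory [20]. The angle between the low-rank and sparse directions never enters.

Section 2 collects the tools. Section 3 describes the model and the tuning rules, Section 4 analyzes them, and Section 5 concludes.

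## 2. Preliminaries

### 2.1. Notation

For a matrix, $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$ are the spectral, nuclear and Frobenius norms. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise. Let $\mathbb H=\mathbb R^{m\times q}\times\mathbb R^p$, with $m,q,p\ge1$ and dimension $N=mq+p$. Euclidean norms are written $\|\cdot\|$.

We denote by $G$ a standard Gaussian vector in $\mathbb H$ and by $g$ a standard normal variable. We write $\xi\preceq_{cx}\zeta$ if $\mathbb E\varphi(\xi)\le\mathbb E\varphi(\zeta)$ for every convex $\varphi$. The letters $C,c$ denote positive absolute constants.

### 2.2. Projections and Gaussian measure

Let $\mathcal K$ be a symmetric compact convex set, with support function $f$ and Euclidean projection $\Pi$. The subdifferential $\partial f(\theta)$ is the set of maximizers of $\langle\cdot,\theta\rangle$ on $\mathcal K$, and $\partial f$ is monotone. The maps $\Pi$ and $I-\Pi$ are nonexpansive, and $\Pi\theta\in\partial f(\theta-\Pi\theta)$.

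**Proposition 2.1.** *For every $v\in\mathcal K$,*
$$\|\Pi\theta\|^2\le\|v\|^2+2\big(f(\theta)-\langle v,\theta\rangle\big).$$

**Proof.** Expand $\|\theta-\Pi\theta\|^2\le\|\theta-v\|^2$ and use $\langle\Pi\theta,\theta\rangle\le f(\theta)$. □

We use the following known facts.

- **(G1)** If $\varphi$ is 1-Lipschitz, then $\mathbb Ee^{t(\varphi(G)-\mathbb E\varphi(G))}\le e^{t^2/2}$ for all real $t$ [21].
- **(G2)** If $D$ is symmetric and convex and $S$ is a symmetric slab, then $\mathbb P(G\in D\cap S)\ge\mathbb P(G\in D)\,\mathbb P(G\in S)$. This is the Khatri–Šidák lemma; see [20].
- **(G3)** A standard Gaussian $m\times q$ matrix has expected spectral norm at most $\sqrt m+\sqrt q$ [22]. For $t\ge0$, we also have the elementary bounds $e^{-t^2}/\sqrt2\le\mathbb P(|g|>t)\le e^{-t^2/2}$.
- **(G4)** Let $A$ be a standard Gaussian $n\times N$ matrix and $T$ a bounded symmetric set. With probability at least $1-2e^{-x}$ [23],
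$$\sup_{w\in T}\big|\|Aw\|-\sqrt n\|w\|\big|\le C\Big(\mathbb E\sup_{w\in T}\langle G,w\rangle+\sqrt x\sup_{w\in T}\|w\|\Big).$$

The next proposition combines two facts used in [20].

**Proposition 2.2.** *If $D$ is closed, convex and symmetric, and $L$ is a subspace of codimension $k$, then*
$$\mathbb E\operatorname{dist}(G,L\cap D)\le\sqrt k+\sqrt{-2\log\mathbb P(G\in D)}.$$

**Proof.** Let $G_L$ be the projection of $G$ onto $L$, and put $\mu=\mathbb E\operatorname{dist}(G_L,L\cap D)$. The left side is at most $\sqrt k+\mu$. The function $w\mapsto\mathbb P(G_L+w\in D)$ on $L^\perp$ is even, and it is log-concave by Prékopa's theorem. It is therefore largest at zero. By (G1),
$$\mathbb P(G\in D)\le\mathbb P(G_L\in D)\le e^{-\mu^2/2}.\qquad\square$$

We also need a standard comparison; compare [24, Lemma 4.6].

**Proposition 2.3.** *Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered, with $K^2(\mathbb Ee^{\varepsilon_i^2/K^2}-1)\le\sigma_0^2$. Then $\varepsilon\preceq_{cx}\mathcal N(0,36s^2I)$, where $s^2=K^2+\sigma_0^2$.*

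**Proof.** Jensen's inequality gives $\mathbb Ee^{\varepsilon_i^2/s^2}\le(1+\sigma_0^2/K^2)^{K^2/s^2}\le2$. By Markov's inequality and (G3), $\mathbb P(|\varepsilon_i|>t)\le3\,\mathbb P(s|g|>t)$.

For a convex function $\varphi$ on $\mathbb R$, the function $\psi(t)=(\varphi(t)+\varphi(-t))/2$ is convex and nondecreasing on $[0,\infty)$. Let $\varepsilon_i'$ be an independent copy of $\varepsilon_i$, and let $\iota$ be an independent Bernoulli$(1/3)$ variable. Then
$$\mathbb E\varphi(\varepsilon_i)\le\mathbb E\varphi(\varepsilon_i-\varepsilon_i')\le\mathbb E\psi(2|\varepsilon_i|)\le\mathbb E\psi(6\iota|\varepsilon_i|)\le\mathbb E\psi(6s|g|)=\mathbb E\varphi(6sg).$$
Apply this to one coordinate at a time. □

## 3. Proposed algorithms

### 3.1. Model analysis

We observe
$$y_i=\langle X_i,B^*\rangle+\langle z_i,\gamma^*\rangle+\varepsilon_i,\qquad i=1,\dots,n,$$
which we abbreviate as $y=\mathcal A\theta^*+\varepsilon$ with $\theta^*=(B^*,\gamma^*)$. For $\lambda\in(0,\infty)^3$, the LSDMM estimator $\hat\theta_\lambda=(\hat E+\hat F,\hat\gamma)$ is obtained from
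$$
\min_{E,F,\gamma}\ \frac1{2n}\|y-\mathcal A(E+F,\gamma)\|^2+\lambda_1\|E\|_*+\lambda_2\|F\|_1+\lambda_3\|\gamma\|_1. \tag{3.1}
$$
Minimizing the penalty over the decompositions of $B=E+F$ gives a norm $f_\lambda(B,\gamma)$. It is the support function of
$$\mathcal K_\lambda=\{(V,\omega):\ \|V\|_2\le\lambda_1,\ \|V\|_\infty\le\lambda_2,\ \|\omega\|_\infty\le\lambda_3\}.$$
Let $\Pi_\lambda$ be the projection onto $\mathcal K_\lambda$. The quantity that governs the error is
$$\beta_\lambda=\|\Pi_\lambda\theta^*\|.$$
It depends on neither the design nor the noise.

Put $\Sigma=\mathcal A^*\mathcal A/n$. We work under two conditions.

**Condition 1.** The design is deterministic and $I\preceq\Sigma\preceq\kappa I$.

**Condition 2.** For some $\sigma>0$, $\varepsilon\preceq_{cx}\mathcal N(0,\sigma^2I)$.

Both follow from the assumptions of [1]. Let $\underline C$ and $\overline C$ be the smallest and largest constants in Conditions 1 and 2 of that paper. Its assumption (4.5) bounds the cross term in $\langle\Sigma\theta,\theta\rangle$ by $\underline C\|\theta\|^2/2$. Thus our Condition 1 holds with $\kappa=3\overline C/\underline C$ after a common rescaling of the covariates. Its noise condition implies our Condition 2 by Proposition 2.3. Its Condition 4 is not needed.

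We now define the noise term. Put $\tau=\sigma\sqrt{\kappa/n}$. Call the matrix block *regular* if $\lambda_1\ge24\tau\sqrt{m+q}$ and $\lambda_2\ge24\tau$. Call the vector block *regular* if $\lambda_3\ge24\tau$. Set
$$\nu_\lambda=mq\,e^{-\lambda_2^2/(8\tau^2)}+p\,e^{-\lambda_3^2/(8\tau^2)},$$
where the exponential of a block that is not regular is replaced by $1$. Finally, set
$$\rho_\lambda=3\tau\sqrt{1+\nu_\lambda},\qquad\rho_\lambda(x)=\rho_\lambda+\tau\sqrt{2x}.$$
Always $\nu_\lambda\le N$. Moreover, $\nu_\lambda\le1$ at or above the levels
$$
\lambda_1=24\tau\sqrt{m+q},\qquad\lambda_2=24\tau\sqrt{\log(emq)},\qquad\lambda_3=24\tau\sqrt{\log(ep)}. \tag{3.2}
$$

Write $u=u_\lambda(\varepsilon)=\hat\theta_\lambda-\theta^*$ and $\xi=\mathcal A^*\varepsilon/n$. The optimality condition of (3.1) is
$$
\xi-\Sigma u\in\partial f_\lambda(\theta^*+u). \tag{3.3}
$$

**Proposition 3.1.** *Under Condition 1, the map $\varepsilon\mapsto u_\lambda(\varepsilon)$ is $n^{-1/2}$-Lipschitz. For $a\ge1$,*
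$$\|u_{a\lambda}(a\varepsilon)-u_\lambda(\varepsilon)\|\le(a-1)\sqrt\kappa\,\|u_\lambda(\varepsilon)\|,\qquad\beta_{a\lambda}\le a\beta_\lambda .$$

**Proof.** For two noise vectors $\varepsilon,\varepsilon'$ with errors $u,u'$, monotonicity in (3.3) gives $\|\mathcal A(u-u')\|^2\le\langle\varepsilon-\varepsilon',\mathcal A(u-u')\rangle$. This proves the first claim.

Now let $u'=u_{a\lambda}(a\varepsilon)$, so that $\xi-\Sigma u'/a\in\partial f_\lambda(\theta^*+u')$. Monotonicity gives
$$\langle\Sigma(u'-u),u'-u\rangle\le(a-1)\langle\Sigma u,u'-u\rangle,$$
and the second claim follows from the Cauchy–Schwarz inequality. For the last claim, take $\Sigma=I$ and $\varepsilon=0$, in which case $u=-\Pi_\lambda\theta^*$. □

### 3.2. Tuning rules

Both rules select $\lambda$ from a deterministic finite set $\Lambda\subset(0,\infty)^3$. They return the estimator (3.1) itself, computed on the original data.

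**Algorithm 1** (sub-Gaussian noise). *Input: the data, $\Lambda$, $\sigma$ and $\kappa$.*

1. For each $\lambda\in\Lambda$, compute $\hat\theta_\lambda$ and $w_\lambda=\Pi_\lambda\hat\theta_\lambda$.
2. Choose $\hat\lambda\in\Lambda$ minimizing
$$Q(\lambda)=\frac1n\|y-\mathcal A(\hat\theta_\lambda-w_\lambda)\|^2+8\|w_\lambda\|^2+32\rho_\lambda^2.$$
3. Return $\hat\theta_{\hat\lambda}$.

The projection in the first step amounts to solving (3.1) once more, with an orthogonal design.

**Algorithm 2** (Gaussian noise). *Input: the data, $\Lambda$, $\sigma$, $\kappa$ and $\eta\in(0,1/2]$.*

1. Put $a=1+\eta/\sqrt\kappa$ and $\alpha=\sqrt{a^2-1}$. Draw an independent $\tilde\varepsilon\sim\mathcal N(0,\sigma^2I)$.
2. For each $\lambda\in\Lambda$, let $\theta'_\lambda$ solve (3.1) with response $y+\alpha\tilde\varepsilon$ and parameters $a\lambda$.
3. Let $\theta''$ be the ordinary least squares fit to $y-\tilde\varepsilon/\alpha$.
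4. Choose $\check\lambda\in\Lambda$ minimizing $\|\theta'_\lambda-\theta''\|$, and return $\hat\theta_{\check\lambda}$.

Splitting Gaussian data by added noise is a known device; see Nemirovski [19]. Here the penalty is inflated by the same factor as the noise, so that Proposition 3.1 carries the comparison back to the original data.

## 4. Statistical efficiency

### 4.1. Parameter estimation

**Theorem 4.1.** *Assume Conditions 1 and 2. For every $\theta^*\in\mathbb H$, $\lambda\in(0,\infty)^3$ and $x>0$, with probability at least $1-e^{-x}$,*
$$
\frac1\kappa\Big(\frac78\beta_\lambda-\rho_\lambda(x)\Big)\ \le\ \|\hat\theta_\lambda-\theta^*\|\ \le\ \frac54\sqrt\kappa\,\beta_\lambda+\rho_\lambda(x). \tag{4.1}
$$

**Proof.** We drop the index $\lambda$. Put $v=(V,\omega)=\Pi\theta^*$ and $\theta_0=\theta^*-v$, so that $\|v\|=\beta$ and $v\in\partial f(\theta_0)$. We first construct a large subset of $\partial f(\theta_0)$, then show that it nearly absorbs the noise, and finally deduce both bounds.

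*Step 1.* Let $P_1$ and $P_2$ project onto the left and right singular vectors of $V$ whose singular values exceed $\lambda_1/2$. Let $L$ be the subspace of all $\zeta=(W,w)\perp v$ that vanish on each block that is not regular and satisfy the following conditions on the regular blocks:
$$P_1W=0,\qquad WP_2=0,\qquad W_{ij}=0\ \text{ if }|V_{ij}|>\lambda_2/2,\qquad w_j=0\ \text{ if }|\omega_j|>\lambda_3/2.$$
Put $M=L\cap\frac12\mathcal K$. This set is compact, convex and symmetric.

We claim that $v+\zeta\in\mathcal K$ for every $\zeta\in M$. Only the regular blocks need checking. The entrywise constraints hold by construction. Moreover,
$$V+W=P_1VP_2+(I-P_1)(V+W)(I-P_2).$$
The two summands have orthogonal row spaces and orthogonal column spaces, and each has spectral norm at most $\lambda_1$. This proves the claim.

Since $v$ maximizes $\langle\cdot,\theta_0\rangle$ on $\mathcal K$ and $v\pm\zeta\in\mathcal K$, we have $\langle\zeta,\theta_0\rangle=0$. Hence $v+\zeta$ is also a maximizer, and
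$$
M\perp v,\qquad v+M\subset\partial f(\theta_0). \tag{4.2}
$$

*Step 2.* At most $4\|V\|_F^2/\lambda_1^2$ singular values of $V$ exceed $\lambda_1/2$, and each imposes at most $m+q$ linear constraints on $L$. The large entries are counted in the same way. A regular matrix block therefore contributes at most
$$4\|V\|_F^2\Big(\frac{m+q}{\lambda_1^2}+\frac1{\lambda_2^2}\Big)\le\frac{\|V\|_F^2}{72\tau^2}$$
constraints, and a regular vector block at most $\|\omega\|^2/(144\tau^2)$. The other blocks have total dimension at most $\nu$. Thus
$$\operatorname{codim}L\le\frac{\beta^2}{64\tau^2}+1+\nu .$$

Let $D$ be the set defined by the constraints of $\frac12\mathcal K$ on the regular blocks only, so that $M=L\cap D$. By (G3) and Markov's inequality, $\tau G$ violates the spectral constraint of $D$ with probability at most $1/8$. Each remaining constraint is a slab, violated with probability at most $e^{-\lambda_j^2/(8\tau^2)}\le1/2$. Apply (G2) repeatedly and use $-\log(1-t)\le2t$ on $[0,1/2]$. This gives $-\log\mathbb P(\tau G\in D)\le\frac14+2\nu$. By Proposition 2.2,
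$$
\mathbb E\operatorname{dist}(\tau G,M)\le\frac\beta8+\tau\sqrt{1+\nu}+\tau\sqrt{\tfrac12+4\nu}\le\frac\beta8+\rho. \tag{4.3}
$$

By Condition 2, $\xi\preceq_{cx}\mathcal N(0,\sigma^2\Sigma/n)$. Since $\sigma^2\Sigma/n\preceq\tau^2I$, Jensen's inequality gives $\xi\preceq_{cx}\tau G$. The function $\exp(t\operatorname{dist}(\cdot,M))$ is convex for $t>0$. Hence (G1), (4.3) and the Chernoff bound show that, with probability at least $1-e^{-x}$,
$$
\chi:=\operatorname{dist}(\xi,M)\le\frac\beta8+\rho(x). \tag{4.4}
$$

*Step 3.* Choose $\zeta\in M$ with $\|\xi-\zeta\|=\chi$. Put $\Delta=\hat\theta-\theta_0=u+v$ and $\Gamma=\Sigma-I\succeq0$. By (3.3), (4.2) and monotonicity, $\langle\xi-\Sigma u-v-\zeta,\Delta\rangle\ge0$. Therefore
$$
\|\Delta\|^2+\langle\Gamma u,\Delta\rangle\le\chi\|\Delta\|. \tag{4.5}
$$

For the upper bound, note that $\langle\Gamma u,u+v\rangle\ge-\frac14\langle\Gamma v,v\rangle\ge-\frac14(\kappa-1)\beta^2$. Then (4.5) gives $\|\Delta\|\le\chi+\frac12\sqrt{\kappa-1}\,\beta$. On the event (4.4),
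$$\|u\|\le\Big(\frac98+\frac12\sqrt{\kappa-1}\Big)\beta+\rho(x)\le\frac54\sqrt\kappa\,\beta+\rho(x).$$

For the lower bound, (4.5) also gives $\|\Delta\|\le\chi+(\kappa-1)\|u\|$. Hence
$$
\beta\le\|\Delta\|+\|u\|\le\chi+\kappa\|u\|, \tag{4.6}
$$
and (4.4) completes the proof. □

To compare with (1.1), take $v=0$ in Proposition 2.1. This gives $\beta_\lambda^2\le2f_\lambda(\theta^*)$, so
$$\|\hat\theta_\lambda-\theta^*\|^2\le C\kappa\Big(\lambda_1\|E^*\|_*+\lambda_2\|F^*\|_1+\lambda_3\|\gamma^*\|_1+\frac{\sigma^2(1+\nu_\lambda+x)}n\Big).$$
Since $\nu_\lambda\le N\le n$, this slow-rate consequence already implies (1.1). Proposition 2.1 also gives $\beta_\lambda\le\|v\|$ for every $v\in\partial f_\lambda(\theta^*)$. Thus any dual certificate yields an error bound, whether or not it is strictly feasible.

Theorem 4.1 concerns the sum $B^*$. The summands are not identifiable without a further hypothesis, because moving a single entry from $F^*$ to $E^*$ leaves the data unchanged.

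The sufficient condition for consistency in [1, Corollary 4.5] can now be replaced by an equivalence.

**Corollary 4.2.** *Consider a sequence of problems satisfying Conditions 1 and 2, with $\kappa$ bounded and $\rho_\lambda\to0$. The latter holds for any tuning if $\sigma^2(mq+p)/n\to0$. Then $\|\hat\theta_\lambda-\theta^*\|\to0$ in probability if and only if $\beta_\lambda\to0$.*

**Proof.** We have $\tau\le\rho_\lambda/3\to0$. Apply (4.1) with $x=1/\tau$. □

The noise term is also of the right order, up to a rescaling of $\lambda$.

**Proposition 4.3.** *Assume Condition 1 and fix $\theta^*$. Let $\mathcal R_\lambda$ be the supremum of $\mathbb E\|\hat\theta_\lambda-\theta^*\|^2$ over the noise laws satisfying Condition 2. With $a=48\sqrt\kappa$,*
$$c\kappa^{-3}\big(\beta_{a\lambda}^2+\tau^2\nu_{a\lambda}\big)\le\mathcal R_\lambda\le C\big(\kappa\beta_\lambda^2+\rho_\lambda^2\big).$$
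*In particular, $\tau^2+\inf_\lambda\mathcal R_\lambda$ and $\inf_\lambda(\beta_\lambda^2+\rho_\lambda^2)$ agree up to factors depending only on $\kappa$.*

**Proof.** The upper bound follows by integrating (4.1). For $\varepsilon=0$, inequality (4.6) and Proposition 3.1 give $\|u\|\ge\beta_\lambda/\kappa\ge\beta_{a\lambda}/(a\kappa)$.

Now let $\varepsilon\sim\mathcal N(0,\sigma^2I)$. By (3.3), $\kappa\|u\|\ge\operatorname{dist}(\xi,\mathcal K_\lambda)$. Each coordinate of $\xi$ is Gaussian with variance at least $s^2=\tau^2/\kappa$. We bound the contribution of the matrix block to $\mathbb E\operatorname{dist}^2(\xi,\mathcal K_\lambda)$.

If this block is not regular for $a\lambda$, then $\lambda_1<\frac s2\sqrt{m+q}$ or $\lambda_2<\frac s2$. In either case every feasible $V$ has $\|V\|_F^2\le s^2mq/2$. By Minkowski's inequality, the block contributes at least $(1-1/\sqrt2)^2s^2mq$.

If the block is regular for $a\lambda$, then by (G3) each entry contributes at least
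$$s^2\,\mathbb P(|g|>1+\lambda_2/s)\ge cs^2e^{-2\lambda_2^2/s^2}\ge cs^2e^{-a^2\lambda_2^2/(8\tau^2)}.$$
The vector block is treated in the same way. Hence $\kappa^2\,\mathbb E\|u\|^2\ge cs^2\nu_{a\lambda}$. □

We next bound $\beta_\lambda$ by the quantities in (1.1). Let $d$ be the spectral norm of the 0–1 indicator matrix of the support of $F^*$. Then $d\le\sqrt{s_F}$, and $d$ is at most the largest number of nonzero entries in a row or column.

**Corollary 4.4.** *Let $B^*=E^*+F^*$ with $\operatorname{rank}E^*\le r$ and $r\ge1$. Put*
$$\delta=\min\Big\{1,\Big(\frac{\lambda_1\log(2m)}{r\|E^*\|_2}\Big)^{1/(r+1)}\Big\},$$
*with $\delta=1$ if $E^*=0$. Then*
$$\beta_\lambda^2\le C\big(\delta\lambda_1r\|E^*\|_2+\lambda_2\|F^*\|_1\big)+\sum_j\min\{|\gamma_j^*|,\lambda_3\}^2.$$
*If $2d\lambda_2\le\lambda_1$, the term $\lambda_2\|F^*\|_1$ may be replaced by $s_F\lambda_2^2+d\lambda_2\|E^*\|_*$.*

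**Proof.** The projection acts on the two blocks separately, and the sum over $j$ is exactly the contribution of the vector block. In this proof, $f$ and $\mathcal K$ refer to the matrix block. Put $S=\|E^*\|_2$. We first find $V_0\in\mathcal K$ such that
$$
\|V_0\|_F^2+f(E^*)-\langle V_0,E^*\rangle\le C\delta\lambda_1rS. \tag{4.7}
$$
If $\delta\ge1/5$, take $V_0=0$.

Suppose that $\delta<1/5$. We construct a matrix $E_0$ with $\ell\le C\delta^{-r}\log(2m)$ distinct rows and $\|E^*-E_0\|_*\le6\delta rS$. If $\delta\le1/m$, take $E_0=E^*$. Otherwise, replace the rows of norm at most $S/m^2$ by zero. The remaining rows lie in at most $\lceil2\log_2m\rceil$ shells $\{w:t<\|w\|\le2t\}$ of the row space. Each shell has a $5\delta t$-net of size at most $(1+4/(5\delta))^r\le\delta^{-r}$. Move each row to a nearest net point. Then $E^*-E_0$ has rank at most $r$ and squared Frobenius norm at most $26\delta^2rS^2$, as required.

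Take a maximizer of $\langle\cdot,E_0\rangle$ on $\mathcal K$, and average its rows within each group of equal rows of $E_0$. This preserves the inner product with $E_0$ and increases neither $\|\cdot\|_2$ nor $\|\cdot\|_\infty$. The result $V_0$ is a maximizer of rank at most $\ell$. Hence
$$\|V_0\|_F^2\le\ell\lambda_1^2\le C\delta\lambda_1rS,\qquad f(E^*)-\langle V_0,E^*\rangle\le2f(E^*-E_0)\le12\delta\lambda_1rS.$$
This proves (4.7). Replacing $E^*$ by $B^*$ increases the left side of (4.7) by at most $2\lambda_2\|F^*\|_1$. Proposition 2.1 now gives the first claim.

For the second claim, put $t=2d\lambda_2/\lambda_1\le1$. Let $V_1$ equal $\lambda_2\operatorname{sign}(F^*)$ on the support of $F^*$ and $(1-t)V_0$ elsewhere. Then $\|V_1-(1-t)V_0\|_2\le2d\lambda_2=t\lambda_1$. It follows that $V_1\in\mathcal K$ and $\|V_1-V_0\|_2\le4d\lambda_2$. Since $\langle V_1,F^*\rangle=\lambda_2\|F^*\|_1$,
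$$f(B^*)-\langle V_1,B^*\rangle\le f(E^*)-\langle V_0,E^*\rangle+4d\lambda_2\|E^*\|_* .$$
Also $\|V_1\|_F^2\le\|V_0\|_F^2+s_F\lambda_2^2$. Apply Proposition 2.1 to $V_1$. □

For example, let $m=q$ be large and $r=1$, let $\|E^*\|_2,d,\sigma,\kappa$ be bounded, and use the tuning (3.2). The squared error is then of order at most
$$\Big(\frac mn\Big)^{3/4}\sqrt{\log m}+\sqrt{\frac{\log m}n}+\frac{s_F\log m+s_\gamma\log(ep)}n .$$
This holds for arbitrary singular vectors and for arbitrarily large entries of $F^*$ and $\gamma^*$. The slow rate has the term $\sqrt{m/n}$ and grows linearly with those entries.

### 4.2. Analysis of the tuning rules

Throughout this subsection, $x>0$ and $x'=x+\log|\Lambda|$.

**Theorem 4.5.** *Under Conditions 1 and 2, with probability at least $1-e^{-x}$, the output of Algorithm 1 satisfies*
$$\|\hat\theta_{\hat\lambda}-\theta^*\|\le C\kappa\Big(\min_{\lambda\in\Lambda}(\beta_\lambda+\rho_\lambda)+\tau\sqrt{x'}\Big).$$

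**Proof.** By a union bound, we may assume that (4.4), and hence (4.1), holds with $x'$ for every $\lambda\in\Lambda$. Fix $\lambda$ and keep the notation of Theorem 4.1. Put
$$w=\Pi\hat\theta,\qquad\tilde u=u-w,\qquad s=\|\tilde u\|,\qquad t=\|w\|.$$
We have $w\in\partial f(\theta^*+\tilde u)$ and $v\pm\zeta\in\partial f(\theta_0)$. Monotonicity and $\zeta\perp v$ give
$$|\langle\zeta,\tilde u\rangle|\le\langle w-v,\tilde u+v\rangle=\tfrac14\|w+\tilde u\|^2-\big\|v-\tfrac12(w-\tilde u)\big\|^2.$$
This shows both that $|\langle\zeta,\tilde u\rangle|\le(s+t)^2/4$ and that $\beta\le s+t$. By (4.4) and Young's inequality,
$$
\begin{aligned}
2|\langle\xi,\tilde u\rangle|&\le\tfrac12(s+t)^2+\tfrac14(s+t)s+2\rho(x')s\\
&\le\tfrac78s^2+7t^2+32\rho^2+64\tau^2x'.
\end{aligned}
$$

The criterion satisfies
$$Q(\lambda)-\frac{\|\varepsilon\|^2}n=\langle\Sigma\tilde u,\tilde u\rangle-2\langle\xi,\tilde u\rangle+8t^2+32\rho^2.$$
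Since $\|u\|^2\le(s+t)^2\le9(s^2/8+t^2)$, we obtain
$$\frac{\|u\|^2}9-64\tau^2x'\le Q(\lambda)-\frac{\|\varepsilon\|^2}n\le(\kappa+1)s^2+15t^2+64\rho^2+64\tau^2x'.$$
Nonexpansiveness of $\Pi$ and $I-\Pi$ gives $s,t\le\beta+\|u\|$. By (4.1), the right side is therefore at most $C\kappa^2(\beta^2+\rho^2+\tau^2x')$. Use the lower bound at $\hat\lambda$, the upper bound at an arbitrary $\lambda\in\Lambda$, and $Q(\hat\lambda)\le Q(\lambda)$. □

**Theorem 4.6.** *Assume Condition 1 and $\varepsilon\sim\mathcal N(0,\sigma^2I)$. With probability at least $1-5e^{-x}$, the output of Algorithm 2 satisfies*
$$\|\hat\theta_{\check\lambda}-\theta^*\|\le\frac{1+\eta}{1-\eta}\min_{\lambda\in\Lambda}\|\hat\theta_\lambda-\theta^*\|+C\tau\sqrt{x'/\eta}.$$

**Proof.** The vector $\varepsilon'=(\varepsilon+\alpha\tilde\varepsilon)/a$ has the law of $\varepsilon$ and is independent of $\varepsilon-\tilde\varepsilon/\alpha$. Put $u'_\lambda=\theta'_\lambda-\theta^*=u_{a\lambda}(a\varepsilon')$. By Proposition 3.1,
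$$
(1-\eta)\|u_\lambda(\varepsilon')\|\le\|u'_\lambda\|\le(1+\eta)\|u_\lambda(\varepsilon')\|. \tag{4.8}
$$
The variables $\|u_\lambda(\varepsilon)\|$ and $\|u_\lambda(\varepsilon')\|$ have the same mean. As in [14], the Lipschitz property and (G1) show that, with probability at least $1-4e^{-x}$,
$$
\big|\|u_\lambda(\varepsilon)\|-\|u_\lambda(\varepsilon')\|\big|\le2\tau\sqrt{2x'}\qquad\text{for all }\lambda\in\Lambda. \tag{4.9}
$$

Condition on $\varepsilon'$, and let $\lambda^\circ$ minimize $\|u'_\lambda\|$ over $\Lambda$. The vector $\psi=\theta''-\theta^*$ is centered Gaussian, with covariance at most $(1+\alpha^{-2})\sigma^2I/n\preceq2\tau^2I/\eta$. Hence, with probability at least $1-e^{-x}$,
$$\langle\psi,u'_\lambda-u'_{\lambda^\circ}\rangle\le2\tau\sqrt{x'/\eta}\,\|u'_\lambda-u'_{\lambda^\circ}\|\qquad\text{for all }\lambda\in\Lambda.$$
The definition of $\check\lambda$ gives $\|u'_{\check\lambda}\|^2-\|u'_{\lambda^\circ}\|^2\le2\langle\psi,u'_{\check\lambda}-u'_{\lambda^\circ}\rangle$. Thus
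$$\|u'_{\check\lambda}\|\le\min_{\lambda\in\Lambda}\|u'_\lambda\|+4\tau\sqrt{x'/\eta}.$$
Combine this with (4.8) and (4.9). □

A grid of polynomial size represents all tuning parameters. For $R\ge24\tau\sqrt N$, put
$$h=\frac{\tau^2}{2R\sqrt N},\qquad\Lambda_R=\big\{h,2h,\dots,\lceil\sqrt\kappa R/h\rceil h\big\}^3.$$
Then $\log|\Lambda_R|\le C\log(\kappa R/\tau)$.

**Proposition 4.7.** *Assume Condition 1. For each $\lambda\in(0,\infty)^3$ there is a $\lambda'\in\Lambda_R$ with the following properties:*

1. *$\nu_{\lambda'}\le\nu_\lambda+1$;*
2. *$\|\hat\theta_{\lambda'}-\hat\theta_\lambda\|\le\tau$ whenever $\|y\|\le R\sqrt n$;*
3. *$|\beta_{\lambda'}-\beta_\lambda|\le\tau$ whenever $\|\theta^*\|\le R$.*

**Proof.** Truncate each coordinate of $\lambda$ at $\sqrt\kappa R$, and round it up to the grid. Truncation preserves regularity and adds at most $Ne^{-72N}$ to $\nu_\lambda$. Rounding up does not increase $\nu_\lambda$. This proves the first property.

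Let $\hat v=\mathcal A^*(y-\mathcal A\hat\theta_\lambda)/n$, which lies in $\partial f_\lambda(\hat\theta_\lambda)$. Since $\langle\hat v,\hat\theta_\lambda\rangle\ge0$, we have $\|\mathcal A\hat\theta_\lambda\|^2+\|y-\mathcal A\hat\theta_\lambda\|^2\le\|y\|^2$. Thus $\|\hat\theta_\lambda\|\le R$ and $\|\hat v\|\le\sqrt\kappa R$. So $\hat v$ remains feasible after truncation, and truncation does not change the solution. We may therefore assume that $0\le\lambda'_j-\lambda_j\le h$.

An optimal decomposition $B=E+F$ satisfies $\|E\|_*\le\|B\|_*\le\|B\|_1$ and $\|F\|_1\le\|B\|_1$. Hence $0\le(f_{\lambda'}-f_\lambda)(\theta)\le2h\sqrt N\|\theta\|$. Both objectives are 1-strongly convex in $\theta$, so
$$\|\hat\theta_{\lambda'}-\hat\theta_\lambda\|^2\le(f_{\lambda'}-f_\lambda)(\hat\theta_\lambda)-(f_{\lambda'}-f_\lambda)(\hat\theta_{\lambda'})\le2h\sqrt NR=\tau^2.$$
The third property follows from the case $\Sigma=I$, $\varepsilon=0$ of the second. □

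With $\Lambda=\Lambda_R$, the minimum in Theorem 4.5 can thus be replaced by the infimum over $(0,\infty)^3$ when $\|\theta^*\|\le R$. The same holds in Theorem 4.6 on the event $\|y\|\le R\sqrt n$. A crude value of $R$ suffices, since only its logarithm enters the bounds.

### 4.3. High-dimensional designs

Condition 1 forces $n\ge mq+p$. For Gaussian covariates, it can be replaced by a condition on the population covariance. We keep the definitions of $\tau$ and $\rho_\lambda(x)$.

**Theorem 4.8.** *Let the pairs $(X_i,z_i)$ be independent centered Gaussian vectors with covariance $\Sigma_0$, where $I\preceq\Sigma_0\preceq\kappa I$. Let $\varepsilon$ be independent of them, and condition on a value with $\|\varepsilon\|\le\sigma\sqrt n/2$. Suppose that $x>0$ and*
$$\mathcal E:=\beta_\lambda+\rho_\lambda(x)\le c\kappa^{-3/2}\sigma .$$
*Then, with probability at least $1-3e^{-x}$, every solution of (3.1) satisfies*
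$$\frac1\kappa\Big(\frac{\beta_\lambda}8-\rho_\lambda(x)\Big)\le\|\hat\theta_\lambda-\theta^*\|\le C\sqrt\kappa\,\mathcal E .$$

**Proof.** Let $v$ and $M$ be as in Theorem 4.1; neither depends on the design. Put
$$H(w)=\max_{\zeta\in M}\langle\zeta,w\rangle,\qquad|w|_n^2=\langle\Sigma w,w\rangle,\qquad\bar\chi=\beta/8+\rho(x).$$
The function $H$ is a seminorm, and $H(w+v)=H(w)$ because $M\perp v$.

*Step 1.* The vector $2\xi$ is centered Gaussian with covariance at most $\tau^2I$. The argument for (4.4) gives $\operatorname{dist}(2\xi,M)\le\bar\chi$ with probability at least $1-e^{-x}$. On this event, $2\langle\xi,w\rangle\le H(w)+\bar\chi\|w\|$ for all $w$. By (3.3) and (4.2), we also have $\langle\xi-\Sigma u-v,u+v\rangle\ge H(u)$. Therefore
$$
\langle\Sigma u+v,u+v\rangle+\tfrac12H(u)\le\tfrac12\bar\chi(\|u\|+\beta). \tag{4.10}
$$

Let $T=\{w:H(w)+\bar\chi\|w\|\le1\}$. By (4.3),
$$\mathbb E\sup_{w\in T}\langle\tau G,w\rangle\le1+\frac{\mathbb E\operatorname{dist}(\tau G,M)}{\bar\chi}\le2.$$
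Also $\sqrt x\sup_{w\in T}\|w\|\le1/\tau$. Apply (G4) to $\Sigma_0^{1/2}T$, using $\Sigma_0^{1/2}G\preceq_{cx}\sqrt\kappa\,G$ and $\sqrt\kappa/\tau=\sqrt n/\sigma$. With probability at least $1-2e^{-x}$,
$$
\big||w|_n-\|\Sigma_0^{1/2}w\|\big|\le\frac{C_0}\sigma\big(H(w)+\bar\chi\|w\|\big)\qquad\text{for all }w, \tag{4.11}
$$
where $C_0$ is an absolute constant. Choose $c=1/(30C_0)$.

*Step 2.* Since $H(v)=0$, (4.11) gives $|v|_n\le2\sqrt\kappa\,\beta$. Then (4.10) implies
$$
|u|_n^2+\beta^2+\tfrac12H(u)\le2\sqrt\kappa\,\beta|u|_n+\beta\|u\|+\tfrac12\bar\chi(\|u\|+\beta). \tag{4.12}
$$
It follows that $|u|_n^2+H(u)\le5\kappa\mathcal E^2+3\mathcal E\|u\|$. Substituting this into (4.11) gives
$$
\big||u|_n-\|\Sigma_0^{1/2}u\|\big|\le\frac{\mathcal E}{6\sqrt\kappa}+\frac2{15}\|u\|. \tag{4.13}
$$
Hence $\frac{13}{15}\|u\|\le(5\kappa\mathcal E^2+3\mathcal E\|u\|)^{1/2}+\mathcal E/6$, which proves the upper bound.

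For the lower bound, we may assume that $\rho(x)\le\beta/8$. Then $\bar\chi\le\beta/4$ and $\mathcal E\le9\beta/8$. By (4.12) and (4.13),
$$\tfrac78\beta\le2\sqrt\kappa\,|u|_n+\tfrac98\|u\|\le4\kappa\|u\|+\tfrac38\beta .$$
Thus $\|u\|\ge\beta/(8\kappa)$. □

In the example after Corollary 4.4, take $\sigma$ of order one. Theorem 4.8 then applies once $n$ exceeds a constant multiple of $m\log m+s_F\log m+s_\gamma\log(ep)+x$.

## 5. Conclusion

For well-conditioned designs and sub-Gaussian noise, the error of LSDMM is of order $\|\Pi_\lambda\theta^*\|$, up to an explicit noise term. This holds at every true parameter, whether or not its low-rank and sparse parts can be separated. The same argument yields a tuning rule and an extension to high-dimensional Gaussian designs.

Several questions remain. We do not claim that the exponent $r/(r+1)$ or the powers of $\kappa$ are optimal, and the noise term is shown to be sharp only up to a rescaling of $\lambda$. The tuning rules are analyzed only under Condition 1 and need information about the noise level. Their constants are conservative, and we have not tested them numerically.
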